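\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\cE}{{\mathcal E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

\begin{document}

\title[Memory kernel and optimal cost]{On the determination of the memory kernel
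by the optimal cost of linear evolution equations with finite memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the linear-quadratic problem for $w'=Aw+K*w+Bu$ in a Hilbert space,
with $B$ bounded and $K\in L^2(0,T)$ real valued, and ask whether the optimal cost,
known as a function of the initial state for one horizon $T$, determines $K$.
We prove that it does, for any generator $A$ and any known $B$, provided the free
outputs approximate every time profile along a suitable sequence of directions.
When $A$ is self-adjoint and the state weight has rank one, a M\"untz condition on
the observed spectrum is equivalent to uniqueness for all $B$ (including $B=0$).
For each fixed $B$, it is also equivalent to a Lipschitz estimate, on bounded sets,
of a weak norm of the kernel by the relative error in the cost.
The same condition characterizes uniqueness for all $B$ of finite rank when $A$ is
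self-adjoint, has compact resolvent and commutes with the weight.
For the heat equation in $\R^d$, $d\ge2$, observed on a bounded set, uniqueness and
stability hold even if $B$ is unknown.
\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

In the linear-quadratic (LQ) problem for a control system $y'=Ay+Bu$ on $[0,T]$, the
optimal cost is the quadratic form of one operator, which solves a Riccati equation.
When the dynamics contains a convolution term $K*y$, one operator is no longer enough.
Pandolfi \cite{P18} in finite dimensions, and Acquistapace and Bucci \cite{AB23} in
Hilbert spaces, showed that the optimal cost then involves three operators $P_0(t)$,
$P_1(t,s)$, $P_2(t,s,q)$, which act on the present state and on its history and solve
a coupled quadratic system. (See \cite{AB24,AB25} for equations with memory of the
inputs.) The first equation of that system is
\begin{equation*}
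P_0'(t)+A^*P_0(t)+P_0(t)A-P_0(t)BB^*P_0(t)+Q+P_1(t,t)+P_1(t,t)^*=0 .
\end{equation*}
The kernel does not occur in it: $P_0$ feels the memory only through the coupling.

\smallskip
In this paper we ask how much of the memory is recorded in $P_0$, and indeed in the
single operator $P_0(0)$. This operator gives the optimal cost of the original problem,
which starts with no history. If it determines $K$, then for given $A$, $B$, $Q$ it
determines the whole triple $(P_0,P_1,P_2)$ and the optimal feedback law.

The answer turns out to depend on the spectrum. Take the heat equation with memory, with
one sensor that sees every eigenspace. On a square, $P_0(0)$ determines $K$, whatever
the control operator. On an interval, the Lipschitz estimate that holds on the square
fails for every control operator, and in the absence of control there are distinct
smooth kernels with exactly the same cost.

\smallskip
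There is a large literature on the identification of memory kernels; see e.g.\
Lorenzi and Sinestrari \cite{LS}, Janno and von Wolfersdorf \cite{JW}, Pandolfi
\cite{P15,P17}, and Avdonin, Ivanov and Wang \cite{AIW}. In those works the datum is a
function of time, such as a temperature or a flux, and it depends causally on the kernel.
In inverse optimal control, which goes back to Kalman \cite{Ka}, the datum is a feedback
law or a family of optimal trajectories; unknown finite dimensional dynamics are
recovered in this way in \cite{YN}. Here no trajectory is observed. Each value of the
cost is an integral over the whole of $(0,T)$, and the minimization couples the past
with the future, so that causality is lost. Golden \cite{Go} characterizes a material
with memory by a quadratic functional, the rate of dissipation, but that is a functional
of the history and involves no control problem. We know of no earlier work on the
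present question.

Our argument has two main steps:
\begin{itemize}
\item a Volterra transformation of the time variable turns the control system into the
memoryless one, so that $K$ enters the problem only through a new inner product in
$L^2(0,T)$;
\item we test the resulting formula for $P_0(0)$ on functions concentrated near $t=0$,
and extract from it, linearly, the kernel which generates the inverse transformation.
\end{itemize}

Some of the tools are known. The transformation is a form of subordination
\cite[Chapter~4]{Pr}. Its kernel is the flow kernel by which Wang, Zhang and Zuazua
\cite{WZZ} represent the uncontrolled heat flow with memory, and maps of this type arise
as automorphisms of the convolution algebra $L^1(0,1)$ \cite{KS}. The identity
\eqref{e:lyap} is a displacement equation in the sense of \cite{KSa}. The exponential
solutions in Section~\ref{ss:heat} are modelled on those of Calder\'on \cite{Ca}.

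\subsection{The control system, the inverse problem}
Fix $T>0$. We consider the problem studied in \cite{AB23}: minimize
\begin{equation}\label{e:cost}
J(u)=\int_0^T\big(\langle Qw(t),w(t)\rangle_H+\|u(t)\|_U^2\big)\,dt
\end{equation}
over $u\in L^2(0,T;U)$, where $w$ is the mild solution of
\begin{equation}\label{e:state}
w'(t)=Aw(t)+\int_0^tK(t-s)w(s)\,ds+Bu(t),\qquad w(0)=x\in H .
\end{equation}
That is, $w=e^{\cdot A}x+e^{\cdot A}*(K*w+Bu)$, a Volterra equation with a unique
solution. The following hypotheses are in force throughout.

\begin{assumptions}[\bf Basic Assumptions]\label{a:basic}
$H$, $U$, $Y$ are separable complex Hilbert spaces, and
\begin{itemize}
\item $A$ generates a strongly continuous semigroup $e^{tA}$ on $H$;
\item kernels belong to $L^2(0,T;\R)$, and control operators to $\cL(U,H)$;
\item $Q=C^*C\neq0$, with $C\in\cL(H,Y)$.
\end{itemize}
\end{assumptions}

One may always take $C=Q^{1/2}$. If $Q$ has rank one we take $Y=\C$ and
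$C=\langle\cdot,a\rangle$, and call $a\in H$ the sensor. We define the self-adjoint
operator $P_{K,B}$ by
\begin{equation*}
\langle P_{K,B}\,x,x\rangle_H=\min_u J(u).
\end{equation*}
This is $P_0(0)$ in the notation of \cite{AB23}.

\begin{problem}[\bf The inverse problem]
Given $A$, $Q$ and $T$, decide whether $P_{K,B}$ determines $K$ on $(0,T)$.
\end{problem}

The relevant hypothesis concerns the outputs of the system with neither memory nor
control. Set
\begin{equation*}
\cO\colon H\to L^2(0,T;Y),\quad(\cO x)(t)=Ce^{tA}x,\qquad \cE=\overline{\ran\cO}.
\end{equation*}

\begin{definition}\label{d:free}
A sequence of unit vectors $y_n\in Y$ is \emph{free} if
$\dist(f y_n,\cE)\to0$ for every $f\in L^2(0,T)$.
\end{definition}

Constant sequences are allowed. With one sensor, a free sequence exists if and only if
$\cE=L^2(0,T)$. To discuss stability we use a weak norm for kernels and the relative
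error for costs:
\begin{equation*}
|K|_{-2}=\|1*1*K\|_{L^2(0,T)},\qquad
\varepsilon(P,P')=\sup\big\{|\langle(P-P')x,x\rangle|\colon\langle Px,x\rangle\le1\big\}.
\end{equation*}

\subsection{Main results}
The first theorem holds for an arbitrary generator.

\begin{theorem}[Uniqueness]\label{t:main}
Assume that there is a free sequence $(y_n)$. Then $K\mapsto P_{K,B}$ is injective on
$L^2(0,T;\R)$, for every $B$. More generally, $P_{K_1,B_1}=P_{K_2,B_2}$ implies $K_1=K_2$
whenever
\begin{equation}\label{e:B12}
\lim_{s\to0^+}\limsup_{n\to\infty}\big\|(B_1B_1^*-B_2B_2^*)e^{sA^*}C^*y_n\big\|=0 .
\end{equation}
\end{theorem}

Suppose now that $A$ is self-adjoint, with spectral measure $E$. The \emph{observed
spectrum} $\Sigma$ is the smallest closed subset of $\R$ such that
$QE(\R\setminus\Sigma)=0$. If $A$ has compact resolvent, it consists of the eigenvalues
whose eigenspace is not contained in $\ker Q$. The M\"untz condition is
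\begin{equation}\label{e:M}\tag{M}
\sum_{\lambda\in\Sigma}\frac1{1+|\lambda|}=\infty ,
\end{equation}
where multiplicities are not counted. It holds, in particular, if $\Sigma$ has a finite
accumulation point.

\begin{theorem}[A M\"untz criterion]\label{t:muntz}
Let $A$ be self-adjoint. If \eqref{e:M} holds, then the following statements are true.
\begin{enumerate}
\item[\bf S1.] Let $Q$ have rank one and let $B$ be arbitrary. Then $K\mapsto P_{K,B}$ is
injective. For every $R>0$ there is $c=c(R,T,A,B,Q)$ such that
\begin{equation}\label{e:lip}
|K_1-K_2|_{-2}\le c\,\varepsilon(P_{K_1,B},P_{K_2,B})
\qquad\text{if }\|K_1\|,\|K_2\|\le R .
\end{equation}
\item[\bf S2.] Let $A$ have compact resolvent, let $Q$ commute with $A$, and let
$B_1,B_2$ have finite rank. Then $P_{K_1,B_1}=P_{K_2,B_2}$ implies $K_1=K_2$.
\item[\bf S3.] Let $A$ have compact resolvent, let $Q$ and $B$ be arbitrary, and let
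$K_1\ne K_2$. Then the set of $s\in\R$ with $P_{K_1,sB}=P_{K_2,sB}$ is locally finite
and does not contain $0$.
\end{enumerate}
If \eqref{e:M} fails, then the following statements are true.
\begin{enumerate}
\item[\bf S4.] There is an infinite dimensional space $\cV$ of smooth kernels such that
$P_{K,0}=P_{-K,0}$ for all $K\in\cV$. If moreover $A$ has compact resolvent, $Q$ commutes
with $A$, and $\ran B$ lies in a finite sum of eigenspaces of $A$, then for every $r>0$
there is $K\in\cV$ with $\|K\|=r$ and $P_{K,B}=P_{-K,B}$.
\item[\bf S5.] Let $Q$ have rank one and let $B$ be arbitrary. There is a smooth $K\ne0$
such that $\varepsilon(P_{0,B},P_{sK,B})=O(s^2)$ as $s\to0$. Hence \eqref{e:lip} fails
for every $R>0$.
\end{enumerate}
\end{theorem}

In the last theorem nothing needs to be known about the control operator.

\begin{theorem}[Local observation of the heat equation]\label{t:heat}
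Let $H=L^2(\R^d)$, $d\ge2$, and $A=\Delta$. Let $Q$ be the multiplication by a bounded,
compactly supported function $q\ge0$, $q\not\equiv0$. For every $R>0$ there is
$c=c(R,T)$ such that
\begin{equation*}
|K_1-K_2|_{-2}\le c\,\varepsilon(P_{K_1,B_1},P_{K_2,B_2})
\end{equation*}
for all $B_1,B_2$ and all kernels with $\|K_1\|,\|K_2\|\le R$.
\end{theorem}

\begin{remarks}\label{r:examples}
(i) Let $A$ be the Dirichlet Laplacian on a smooth bounded domain or a cube in $\R^d$, or
the Laplacian on a sphere. Let $Q=I$, or let the sensor have a nonzero component in every
eigenspace; then $\Sigma=\sigma(A)$. Condition \eqref{e:M} fails on an interval and on
every sphere, where the $j$-th distinct eigenvalue is of order $j^2$. By Weyl's law it
holds if $d\ge2$ and the multiplicities are bounded. It also holds on $(0,\pi)^d$,
$d\ge2$, because $-(p+d-2)$ is an eigenvalue for every prime $p\equiv1\pmod 4$, and the
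reciprocals of these primes have a divergent sum.

(ii) Let $A$ be self-adjoint with compact resolvent, and let $\sigma(A)$ satisfy
\eqref{e:M}. Then Theorem~\ref{t:main} applies to a generic finite family of sensors,
$C=(\langle\cdot,a_i\rangle)_{i\le\nu}$. Indeed, with $y=(1,0,\dots,0)$, the families for
which $L^2(0,T)\,y\subset\cE$ form a $G_\delta$ subset of $H^\nu$. This set is dense: by
Lemma~\ref{l:muntz}(i) it contains all families in which $a_1$ has a nonzero component in
every eigenspace and $a_2,\dots,a_\nu$ are finite sums of eigenvectors.

(iii) With one sensor $a$, condition \eqref{e:B12} reads $B_1B_1^*a=B_2B_2^*a$. It holds
if the actuators are known to be supported away from the sensor. It cannot simply be
dropped, because memory can exactly cancel the benefit of an actuator; see
Section~\ref{ss:bessel}.

(iv) We do not settle two cases. If $Q$ has rank one, $\Sigma$ is infinite and
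\eqref{e:M} fails, then for general $B$ we prove loss of stability, not loss of
uniqueness. If $Q=B=I$ on a bounded domain and \eqref{e:M} holds, we have only S3.
\end{remarks}

\subsection{Notation}
Unlabelled norms of functions of time are $L^2(0,T)$ norms. We write $K^{*j}$ for
convolution powers, $\hat f$ for the Laplace transform, $tf$ for $t\mapsto tf(t)$, and
$f\otimes g$ for the operator $\langle\cdot,g\rangle f$. An operator on $L^2(0,T)$ also
acts, with the same norm and under the same name, on functions with values in a Hilbert
space. The letter $c$ denotes constants which depend on the kernels only through a bound
for their norms.

\subsection{An overview of the paper}
Section~\ref{s:prelim} removes the memory from the dynamics and derives a formula for
$P_{K,B}$. Section~\ref{s:unique} proves Theorem~\ref{t:main}. The two stability
estimates are proved in Section~\ref{s:stab}. Statements S2.\ and S3.\ are the subject of
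Section~\ref{s:commute}, and the counterexamples S4.\ and S5.\ that of
Section~\ref{s:thin}. Appendix~\ref{a:app} contains three lemmas on scalar functions and
convolutions, and the example mentioned in Remarks~\ref{r:examples}(iii).

\section{Preliminaries. A representation formula for the optimal cost}\label{s:prelim}

We shall use the following standard fact several times. Let $Z$ be a Volterra operator
whose kernel is bounded in norm by $\kappa(t-s)$, with $\kappa\in L^2(0,T)$. By Young's
inequality,
\begin{equation}\label{e:volterra}
\|e^{-\sigma t}Ze^{\sigma t}\|\le\|\kappa\|/\sqrt{2\sigma},\qquad\sigma>0 .
\end{equation}
Hence, in the scalar case, $I+Z$ is invertible, with a bound that depends only on $T$ and
$\|\kappa\|$. Likewise, $|f|\le\kappa*|f|$ forces $f=0$.

Given a kernel $K$, define
\begin{equation}\label{e:N}
N_Kf=f+\sum_{j\ge1}\frac1{j!}\,K^{*j}*(t^jf).
\end{equation}
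Thus $N_K-I$ is the Volterra operator with kernel
$n_K(t,s)=\sum_{j\ge1}s^jK^{*j}(t-s)/j!$, and
\begin{equation}\label{e:n}
|n_K(t,s)|\le s\,\kappa(t-s),\qquad|n_K(t,s)-sK(t-s)|\le s^2\kappa(t-s),
\end{equation}
where $\kappa=\sum_{j\ge1}(1+T)^j|K|^{*j}/j!$ satisfies $\|\kappa\|\le c$. So $N_K$ and
$N_K^{-1}$ are bounded on $L^2(0,T)$ by a constant $c$. By \eqref{e:N}, they depend
continuously on $K$ in the operator norm.

\begin{lemma}\label{l:N}
The operator $N_K$ has the following properties.
\begin{enumerate}
\item[(i)] $N_K(f*g)=N_Kf*N_Kg$.
\item[(ii)] $N_K^{-1}=N_m$, where $m=-N_K^{-1}K$. In particular, the \emph{dual kernel}
$m$ determines $K=-N_m^{-1}m$.
\item[(iii)] If $v\in L^2(0,T;U)$ and $\tilde w=e^{\cdot A}x+e^{\cdot A}*Bv$, then
$w=N_K\tilde w$ is the mild solution of \eqref{e:state} with $u=N_Kv$.
\end{enumerate}
\end{lemma}

\begin{proof}
All the operations involved are causal. We may therefore work on $(0,\infty)$, with
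functions whose Laplace integrals converge absolutely, extending by zero when necessary.
Choose $\sigma$ so large that $\|e^{-\sigma t}K\|_{L^1}\le1$ and
$e^{-(\sigma-1)t}f\in L^1$. Then \eqref{e:N} converges in $L^1(e^{-\sigma t}dt)$, and
\begin{equation}\label{e:laplace}
\widehat{N_Kf}(z)=\hat f\big(z-\hat K(z)\big),\qquad\re z\ge\sigma .
\end{equation}
This gives (i). It also gives $N_KN_m=N_{K+N_Km}$ for every $m$, and hence (ii). In (iii),
\eqref{e:laplace} yields $\hat w=(z-\hat K-A)^{-1}(x+B\hat u)$. Equivalently,
$\hat w=(z-A)^{-1}(x+\hat K\hat w+B\hat u)$, which is the transform of the mild equation.
\end{proof}

Let $G(t)=Ce^{tA}B$, and let $Lv=G*v$ be the input-output map of the memoryless system.
Neither $\cO$ nor $L$ depends on $K$. We set
\begin{equation}\label{e:XS}
X=(N_K^*N_K)^{-1}=N_mN_m^*,\qquad S=X+LXL^*,\qquad M=N_KLN_K^{-1}.
\end{equation}
The operator $X$ is scalar, while $S$ acts on $L^2(0,T;Y)$ and satisfies
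$c^{-1}\le S\le c$.

\begin{proposition}\label{p:formula}
The optimal cost operator is given by
\begin{equation}\label{e:formula}
P_{K,B}=\cO^*N_K^*(I+MM^*)^{-1}N_K\cO=\cO^*S^{-1}\cO .
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{l:N}(iii), $Cw=N_K(\cO x+LN_K^{-1}u)=N_K\cO x+Mu$. The minimum over $u$ of
$\|f+Mu\|^2+\|u\|^2$ is $\langle(I+MM^*)^{-1}f,f\rangle$, which proves the first equality.
The second follows from $I+MM^*=N_KSN_K^*$.
\end{proof}

From now on an index $i=1,2$ on $m$, $X$, $L$ or $S$ refers to the pair $(K_i,B_i)$.

\section{The operator \texorpdfstring{$S$}{S} near the initial time.
Proof of Theorem~\ref{t:main}}\label{s:unique}

For $0<h<T$ let $\varphi_h=2h^{-2}\mathbf 1_{(0,h)}$, so that $t\varphi_h$ is an
approximate identity. Let $\tau_h$ be the right shift by $h$ on $L^2(0,T)$, with
$\tau_hf=0$ on $(0,h)$.

\begin{lemma}[Key Lemma]\label{l:key}
As $h\to0$, uniformly for $y\in Y$ with $\|y\|\le1$,
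\begin{equation}\label{e:key}
S(\varphi_hy)=(\varphi_h+m)\,y+\tau_h\cO x_h(y)+o(1)\quad\text{in }L^2(0,T;Y),
\end{equation}
where the vectors
\begin{equation}\label{e:xh}
x_h(y)=\frac2{h^2}\int_0^he^{(h-r)A}\int_0^{h-r}BB^*e^{sA^*}C^*y\,ds\,dr
\end{equation}
are uniformly bounded. Moreover, $\|S^{-1}\tau_h-\tau_hS^{-1}\|\to0$.
\end{lemma}

\begin{proof}
(i) Write $N_m=I+D$, so that $X-I=D+(I+D)D^*$. Let $v$ be bounded and supported in
$(0,h)$. Then $D^*v$ is supported in $(0,h)$ too, and \eqref{e:n}, applied to $m$, gives
\begin{equation}\label{e:small}
\|Dv\|\le h^2\|\kappa\|\,\|v\|_\infty,\qquad
\|D^*v\|\le h^2\|\kappa\|_{L^2(0,h)}\|v\|_\infty .
\end{equation}
In particular $D^*\varphi_h\to0$. The second bound in \eqref{e:n} gives
$\|D\varphi_h-m*(t\varphi_h)\|\le h\|\kappa\|$. Hence $X\varphi_h-\varphi_h\to m$ in
$L^2(0,T)$.

(ii) The function $v=L^*(\varphi_hy)$ is supported in $(0,h)$, where
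\begin{equation*}
v(r)=\frac2{h^2}\int_0^{h-r}B^*e^{sA^*}C^*y\,ds,\qquad\|v\|_\infty\le c/h .
\end{equation*}
By \eqref{e:small}, $LXv=Lv+O(h)$. On $(0,h)$ the function $Lv$ is bounded by $c$, while
for $t>h$ we have $(Lv)(t)=Ce^{(t-h)A}x_h(y)$. Thus
$LXL^*(\varphi_hy)=\tau_h\cO x_h(y)+O(\sqrt h)$. Together with (i), this proves
\eqref{e:key}.

(iii) The operator $L$ commutes with $\tau_h$. The function $(L^*\tau_h-\tau_hL^*)f$ is
bounded by $c\|f\|$ on $(0,h)$, and for $r>h$ it equals
\begin{equation*}
-\int_{T-h}^TG(t-r+h)^*f(t)\,dt .
\end{equation*}
Hence $\|L^*\tau_h-\tau_hL^*\|=O(\sqrt h)$. The operator $X-I$ is compact on the scalar
space $L^2(0,T)$, and $\tau_h,\tau_h^*\to I$ strongly. Hence $\|X\tau_h-\tau_hX\|\to0$.
Therefore the commutator of $\tau_h$ with $S$ tends to zero in norm, and so does its
commutator with $S^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
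Condition \eqref{e:B12} is trivial when $B_1=B_2$, so it suffices to prove the second
assertion. Set $\Gamma=S_2^{-1}-S_1^{-1}$. By \eqref{e:formula}, the equality of the costs
means that $\langle\Gamma f,g\rangle=0$ for $f,g\in\cE$. Therefore, for all $f$ and $g$,
\begin{equation}\label{e:dist}
|\langle\Gamma f,g\rangle|\le\|\Gamma\|\big(\dist(f,\cE)\|g\|+\|f\|\dist(g,\cE)\big).
\end{equation}
Let $\mu=m_1-m_2$. We start from the identity
\begin{equation}\label{e:identity}
\big\langle S_2^{-1}(S_1-S_2)(\varphi_hy_n),\mu y_n\big\rangle
=\big\langle\Gamma S_1(\varphi_hy_n),\mu y_n\big\rangle .
\end{equation}
For quantities depending on $h$ and $n$, write $\alpha\approx\beta$ if
$\lim_{h\to0}\limsup_{n\to\infty}\|\alpha-\beta\|=0$. Let $x^i$ be the vector $x_h(y_n)$
corresponding to $B_i$.

\emph{The left hand side.} By \eqref{e:xh},
\begin{equation*}
\|x^1-x^2\|\le\frac ch\int_0^h\big\|(B_1B_1^*-B_2B_2^*)e^{sA^*}C^*y_n\big\|\,ds .
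\end{equation*}
The integrand is uniformly bounded, so \eqref{e:B12} and the reverse Fatou lemma give
$x^1\approx x^2$. By \eqref{e:key}, $(S_1-S_2)(\varphi_hy_n)\approx\mu y_n$. The left hand
side of \eqref{e:identity} is thus $\approx\langle S_2^{-1}(\mu y_n),\mu y_n\rangle$, and
the latter is at least $\|\mu\|^2/\|S_2\|$.

\emph{The right hand side.} By \eqref{e:key}, it is
\begin{equation*}
\approx\big\langle\Gamma\big((\varphi_h+m_1)y_n\big),\mu y_n\big\rangle
+\big\langle\Gamma\tau_h\cO x^1,\mu y_n\big\rangle .
\end{equation*}
For fixed $h$ the first term tends to zero as $n\to\infty$, by \eqref{e:dist} and because
$(y_n)$ is free. For the second term we use the last assertion of Lemma~\ref{l:key}, then
$\tau_h^*\mu\to\mu$, and then \eqref{e:dist}:
\begin{equation*}
\langle\Gamma\tau_h\cO x^1,\mu y_n\rangle
\approx\langle\Gamma\cO x^1,(\tau_h^*\mu)y_n\rangle
\approx\langle\Gamma\cO x^1,\mu y_n\rangle\approx0 .
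\end{equation*}
We conclude that $\mu=0$, and $K_1=K_2$ follows from Lemma~\ref{l:N}(ii).
\end{proof}

\begin{remark}
With one sensor $a$ and $\cE=L^2(0,T)$, the proof gives a reconstruction. The cost
determines $S$ through $\langle S^{-1}\cO x,\cO x\rangle=\langle P_{K,B}x,x\rangle$.
Since $x_h(1)\to BB^*a$, formula \eqref{e:key} gives
\begin{equation*}
m=\lim_{h\to0}(S\varphi_h-\varphi_h)-\langle e^{\cdot A}BB^*a,a\rangle .
\end{equation*}
Then $K$ is the solution of the linear Volterra equation $N_mK=-m$.
\end{remark}

\section{Stability. Statement S1.\ of Theorem~\ref{t:muntz}, proof of
Theorem~\ref{t:heat}}\label{s:stab}

Let $\varepsilon=\varepsilon(P_{K_1,B_1},P_{K_2,B_2})$. By \eqref{e:formula} and density,
\begin{equation}\label{e:rel}
|\langle(S_1^{-1}-S_2^{-1})f,f\rangle|\le\varepsilon\,\langle S_1^{-1}f,f\rangle,
\qquad f\in\cE .
\end{equation}
In both theorems we shall deduce that $\|X_1-X_2\|\le c\,\varepsilon$, and then apply the
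following proposition.

\subsection{From the inner product to the kernel}

\begin{proposition}\label{p:XK}
If $\|K_1\|,\|K_2\|\le R$, then $|K_1-K_2|_{-2}\le c(R,T)\,\|X_1-X_2\|$.
\end{proposition}

\begin{proof}
(i) In this proof we call $f$ \emph{regular} if $f\in H^2(0,T)$, $f(0)=0$, $f'(0)=1$ and
$\|f''\|\le c$. Equivalently, $f=t+t*r$ with $\|r\|\le c$. Since $t=1*1$,
\eqref{e:volterra} shows that a regular function satisfies
\begin{equation}\label{e:regular}
\|f\|\ge c^{-1},\qquad|k|_{-2}\le c\,\|f*k\|\quad\text{for all }k\in L^2(0,T).
\end{equation}
Let $K$ be a kernel with $\|K\|\le c$. By Lemma~\ref{l:N}(iii) with $A=0$, the function
$\theta=N_K1$ solves $\theta'=K*\theta$, $\theta(0)=1$. So $\theta''=K+K*\theta'$, and
$\theta$ is bounded in $H^2$. It follows that $t\theta$ is regular, and so is the
convolution of any two such functions $\theta$. Also, $N_K$ preserves regularity, because
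$N_K(t+t*r)=\theta*\theta+\theta*\theta*N_Kr$.

(ii) Let $\theta_i=N_{m_i}1$. Let $\Theta_i$ and $V$ be the convolutions with $\theta_i$
and with $1$. By Lemma~\ref{l:N}(i), $N_{m_i}V=\Theta_iN_{m_i}$. Multiplying
$V+V^*=1\otimes1$ by $N_{m_i}$ on the left and by $N_{m_i}^*$ on the right, we obtain
\begin{equation}\label{e:lyap}
\cH_i(X_i)=\theta_i\otimes\theta_i,\qquad\text{where }\ \cH_i(Z)=\Theta_iZ+Z\Theta_i^* .
\end{equation}
The maps $\cH_1$ and $\cH_2$ commute, as convolutions do. Hence, with
$g=\theta_1*\theta_2$ and $\vartheta=\theta_1-\theta_2$,
\begin{equation*}
\cH_1\cH_2(X_1-X_2)=\cH_2(\theta_1\otimes\theta_1)-\cH_1(\theta_2\otimes\theta_2)
=g\otimes\vartheta+\vartheta\otimes g .
\end{equation*}
Since $g$ and $\vartheta$ are real, the last operator has norm
$\|g\|\|\vartheta\|+|\langle g,\vartheta\rangle|$. As $g$ is regular, we get
$\|\vartheta\|\le c\|X_1-X_2\|$.

(iii) Let $k=K_1-K_2$. Termwise differentiation of \eqref{e:N} gives
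$\frac d{ds}N_{K_2+sk}f=k*N_{K_2+sk}(tf)$. Since $N_{K_i}\theta_i=1$, we have
\begin{equation*}
-N_{K_2}\vartheta=(N_{K_1}-N_{K_2})\theta_1=k*\int_0^1N_{K_2+sk}(t\theta_1)\,ds .
\end{equation*}
The integral is a regular function, by (i). So \eqref{e:regular} yields
$|k|_{-2}\le c\|\vartheta\|$, and (ii) completes the proof.
\end{proof}

\subsection{One sensor. Proof of the statement S1}
Let $f\in L^2(0,T)$ be orthogonal to $\cE$, and put
$\phi(z)=\int_0^Tf(t)e^{zt}dt$. Then $\phi(A)a=0$. So $\phi$ vanishes on the support of
the spectral measure of $a$, which is $\Sigma$. By Lemma~\ref{l:muntz}(i), $f=0$. Thus
$\cE=L^2(0,T)$, and injectivity follows from Theorem~\ref{t:main}.

Now \eqref{e:rel} holds for all $f$, so that $\|S_1^{-1}-S_2^{-1}\|\le c\,\varepsilon$ and
$\|S_1-S_2\|\le c\,\varepsilon$. The operator $Z=X_1-X_2$ satisfies $Z+LZL^*=S_1-S_2$.
By \eqref{e:volterra} we can fix $\sigma$ so that $L_\sigma=e^{-\sigma t}Le^{\sigma t}$
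has norm at most $1/2$. Then $Z_\sigma=e^{-\sigma t}Ze^{-\sigma t}$ satisfies
\begin{equation*}
Z_\sigma+L_\sigma Z_\sigma L_\sigma^*=e^{-\sigma t}(S_1-S_2)e^{-\sigma t}.
\end{equation*}
Hence $\|Z\|\le\frac43e^{2\sigma T}\|S_1-S_2\|\le c\,\varepsilon$, and
Proposition~\ref{p:XK} gives \eqref{e:lip}. \qed

\subsection{Local observation. Proof of Theorem~\ref{t:heat}}\label{ss:heat}
Take $Y=H$ and let $C$ be the multiplication by $\sqrt q$. We denote the points of $\R^d$
by $\xi$. For $\lambda\ge0$ and $n\ge1$, the function
\begin{equation*}
z_{n,\lambda}(t,\xi)=\exp\big(\lambda t+\sqrt{n^2+\lambda}\,\xi_1+in\xi_2\big)
\end{equation*}
solves the heat equation, and it is the Gauss--Weierstrass integral of its initial value.
If we truncate that initial value to larger and larger balls, we obtain elements of $H$
whose solutions converge boundedly to $z_{n,\lambda}$ on $(0,T)\times\supp q$. Hence
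$Cz_{n,\lambda}\in\cE$.

Let $y_n=Cz_{n,0}/\|Cz_{n,0}\|_H$, which does not depend on $t$. As $n\to\infty$, we have
$z_{n,\lambda}/z_{n,0}\to e^{\lambda t}$ uniformly on $(0,T)\times\supp q$. Therefore
$\dist(e^{\lambda t}y_n,\cE)\to0$. These exponentials span a dense subspace of $L^2(0,T)$,
so $(y_n)$ is free.

Let $\ell$ be the essential supremum of $\xi_1$ on $\{q>0\}$. Since $|y_n|^2$ is
proportional to $qe^{2n\xi_1}$, for every $\eta>0$ its mass outside
$\supp q\cap\{\ell-\eta\le\xi_1\le\ell\}$ tends to zero. This set has measure $O(\eta)$,
so $y_n\to0$ weakly. For $s>0$ the operator $e^{sA}C$ is Hilbert--Schmidt, and thus
$e^{sA}Cy_n\to0$ in norm. By dominated convergence, $L_i^*(fy_n)\to0$ for every
$f\in L^2(0,T)$. Consequently $S_i(fy_n)=(X_if)y_n+o(1)$. Replacing $f$ by $X_i^{-1}f$,
we find
\begin{equation*}
S_i^{-1}(fy_n)=(X_i^{-1}f)\,y_n+o(1).
\end{equation*}
Apply \eqref{e:rel} to the projection of $fy_n$ onto $\cE$, and let $n\to\infty$. This
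gives $|\langle(X_1^{-1}-X_2^{-1})f,f\rangle|\le\varepsilon\langle X_1^{-1}f,f\rangle$ for
all $f$. Hence $\|X_1-X_2\|\le c(R,T)\,\varepsilon$, and Proposition~\ref{p:XK} applies.
\qed

\section{The cost of an eigenvector. Statements S2.\ and S3.\ of
Theorem~\ref{t:muntz}}\label{s:commute}

When $Q=I$ and $A$ is self-adjoint, the outputs are too rigid for the previous method.
We use instead the entire function
\begin{equation}\label{e:p}
p_K(z)=\int_0^T\big(N_Ke^{z\,\cdot}\big)(t)^2\,dt ,
\end{equation}
which is bounded for $\re z\le0$. By Lemma~\ref{l:p}, it determines $K$.

\subsection{Proof of the statement S3}
If $Ae=\lambda e$, then \eqref{e:formula} gives
$\langle P_{K,0}e,e\rangle=\langle Qe,e\rangle\,p_K(\lambda)$. Thus $P_{K_1,0}=P_{K_2,0}$
would imply $p_{K_1}=p_{K_2}$ on $\Sigma$, hence everywhere by Lemma~\ref{l:muntz}(i), and
hence $K_1=K_2$. So the two costs differ at $s=0$. The statement follows, because
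$P_{K,sB}=\cO^*(X+s^2LXL^*)^{-1}\cO$ is a real analytic function of $s\in\R$. \qed

\subsection{Proof of the statement S2}
Take $C=Q^{1/2}$. Choose an orthonormal basis $(e_k)$ with $Ae_k=\lambda_ke_k$ and
$Qe_k=q_ke_k$. Let $\mathcal J=\{k\colon q_k>0\}$, so that
$\Sigma=\{\lambda_k\colon k\in\mathcal J\}$. Let $b_1,\dots,b_\nu$ be an orthonormal basis
of $\ran B_1+\ran B_2$, and put $\beta_k=(\langle e_k,b_l\rangle)_{l\le\nu}\in\C^\nu$.

Let $(K,B)$ be either of the two pairs, and write $N=N_K$. From \eqref{e:formula} and the
identity $(I+MM^*)^{-1}=I-M(I+M^*M)^{-1}M^*$ we get
\begin{equation*}
\langle P_{K,B}e_k,e_j\rangle=q_k\delta_{jk}\,p_K(\lambda_k)
-\langle M^*N\cO e_k,\zeta_j\rangle,\qquad\zeta_j=(I+M^*M)^{-1}M^*N\cO e_j .
\end{equation*}
Since $M^*=(N^*)^{-1}L^*N^*$, we have $M^*N\cO e_k=q_k\,\omega(\lambda_k)B^*e_k$, where
\begin{equation*}
\omega(z)=(N^*)^{-1}\Big[r\mapsto\int_r^Te^{z(t-r)}\big(N^*Ne^{z\,\cdot}\big)(t)\,dt\Big].
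\end{equation*}
The function $\omega$ is entire, with values in $L^2(0,T)$, and it is bounded for
$\re z\le0$. Expanding $B\zeta_j(t)$ in the basis $(b_l)$, we find
\begin{equation*}
\langle M^*N\cO e_k,\zeta_j\rangle=q_k\sum_{l=1}^\nu\langle e_k,b_l\rangle
\int_0^T\omega(\lambda_k)(t)\,\langle b_l,B\zeta_j(t)\rangle\,dt .
\end{equation*}
Now subtract the formulas for the two pairs, and set $p=p_{K_1}-p_{K_2}$. We obtain
entire functions $F_j\colon\C\to\C^\nu$, each bounded for $\re z\le0$, such that
\begin{equation}\label{e:biorth}
\beta_k\cdot F_j(\lambda_k)=\delta_{jk}\,p(\lambda_k),\qquad j,k\in\mathcal J .
\end{equation}
Here the dot denotes the bilinear product in $\C^\nu$.

Choose a maximal set $\mathcal J_0\subset\mathcal J$ such that the $F_j$,
$j\in\mathcal J_0$, are linearly independent over the field of meromorphic functions. It
has at most $\nu$ elements. Let $W\not\equiv0$ be a maximal minor of the matrix with these
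columns, with $W=1$ if $\mathcal J_0$ is empty. For $k\in\mathcal J\setminus\mathcal J_0$,
Cramer's rule gives $WF_k=\sum_{j\in\mathcal J_0}\alpha_{jk}F_j$ with entire coefficients
$\alpha_{jk}$. Evaluate this identity at $\lambda_k$ and multiply by $\beta_k$. By
\eqref{e:biorth}, the result is $W(\lambda_k)p(\lambda_k)=0$.

Thus $Wp$ is entire, is bounded for $\re z\le0$, and vanishes at all but finitely many
points of $\Sigma$. By Lemma~\ref{l:muntz}(i), $p\equiv0$. By Lemma~\ref{l:p}, $K_1=K_2$.
\qed

\section{Failure of the M\"untz condition. Statements S4.\ and S5.\ of
Theorem~\ref{t:muntz}}\label{s:thin}

In this section functions on $(0,T)$ are extended by zero, and convolutions are taken on
$\R$. We write $D_Kf=K*(tf)$, restricted to $(0,T)$. Fix $0<\eta<T/80$. By
Lemma~\ref{l:muntz}(ii) there is a real, even, continuous function $g\neq0$, supported in
$[-\eta,\eta]$, such that $\int g(s)e^{-\lambda s}ds=0$ for $\lambda\in\Sigma$. Since
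$CE(\R\setminus\Sigma)=0$, the spectral theorem gives
\begin{equation}\label{e:annihil}
\int g(s)\,Ce^{(t-s)A}x\,ds=0,\qquad t\ge\eta,\ x\in H .
\end{equation}
In particular, $g*\cO x=0$ on $(\eta,T-\eta)$.

\subsection{Proof of the statement S4}
Let $\cV$ be the space of kernels provided by Lemma~\ref{l:orth} for $\theta=g$. A kernel
$K\in\cV$ is supported in $(T/2,T)$, so $K^{*j}=0$ on $(0,T)$ for $j\ge2$. Hence
$N_{\pm K}=I\pm D_K$. Since $\langle D_K\cO x,\cO x\rangle=0$, we obtain
\begin{equation*}
\langle P_{\pm K,0}\,x,x\rangle=\|\cO x\pm D_K\cO x\|^2=\|\cO x\|^2+\|D_K\cO x\|^2 .
\end{equation*}
This is the first assertion.

Under the additional hypotheses, $\ran B$ lies in a finite dimensional subspace $H_0$ which
reduces $A$ and $Q$. The control problem splits along $H=H_0\oplus H_0^\perp$. On
$H_0^\perp$ the operator $P_{K,B}$ coincides with $P_{K,0}$, which is even in $K\in\cV$.
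The map $K\mapsto P_{K,B}|_{H_0}$ is continuous and takes values in a finite dimensional
space. Apply the Borsuk--Ulam theorem to it, on the sphere of radius $r$ in a finite
dimensional subspace of $\cV$ of sufficiently large dimension. We obtain a kernel $K$ with
$\|K\|=r$ for which the blocks of $P_{K,B}$ and $P_{-K,B}$ on $H_0$ agree as well. \qed

\subsection{Proof of the statement S5}
For $x\in H$ let $y=(I+LL^*)^{-1}\cO x$ and $v=L^*y$. Up to the sign of $v$, these are the
optimal output and the optimal control of the memoryless problem. We have
$N_{sK}=I+sD_K+O(s^2)$, and the corresponding operator $X$ is $I-s(D_K+D_K^*)+O(s^2)$.
Hence \eqref{e:formula} gives
\begin{equation}\label{e:expansion}
\langle(P_{sK,B}-P_{0,B})x,x\rangle
=2s\re\big(\langle D_Ky,y\rangle+\langle D_Kv,v\rangle\big)+O(s^2)\|\cO x\|^2 ,
\end{equation}
uniformly in $x$. Moreover $\|\cO x\|^2\le c\,\langle P_{0,B}x,x\rangle$. It is therefore
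enough to find $K\ne0$ for which the linear term vanishes for all $x$.

Consider $G(t)=Ce^{tA}B\in\cL(U,\C)$ for all $t\ge0$, and put $G(t)=0$ for $t<0$. By
\eqref{e:annihil}, $\gamma=g*G$ is supported in $[-\eta,\eta]$. Let
$\tilde\gamma(t)=\gamma(-t)^*$. We convolve with $g$ the relations $v=L^*y$ and
$y+Lv=\cO x$. Since $g$ is real and even, this gives
\begin{equation*}
g*v=\tilde\gamma*y,\qquad g*y+\gamma*v=0\qquad\text{on }(\eta,T-\eta).
\end{equation*}
The function $\theta_0=g*g+\gamma*\tilde\gamma$ is scalar, because $Y=\C$. Eliminating
$v$, we find $\theta_0*y=0$ on $(2\eta,T-2\eta)$. Consequently
$\theta_0*g*v=\tilde\gamma*\theta_0*y=0$ on $(3\eta,T-3\eta)$.

Now $\theta_0$ is continuous and supported in $[-2\eta,2\eta]$, and it satisfies
$\theta_0(-t)=\overline{\theta_0(t)}$ and $\theta_0(0)\ge\|g\|^2_{L^2(\R)}>0$. So
$\theta=g*\theta_0*\overline{\theta_0}$ is real, even, nonzero and supported in
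$[-5\eta,5\eta]$. It does not depend on $x$, and both $\theta*y$ and $\theta*v$ vanish on
$(5\eta,T-5\eta)$. Lemma~\ref{l:orth}, with $5\eta$ in place of $\eta$, provides a smooth
kernel $K\ne0$ such that $\langle D_Ky,y\rangle=\langle D_Kv,v\rangle=0$ for all $x$.
By \eqref{e:expansion}, the proof is complete. \qed

\appendix

\section{Auxiliary results}\label{a:app}

\subsection{Exponentials and annihilating convolutions}

\begin{lemma}\label{l:muntz}
Let $\Sigma\subset\R$ be closed and bounded above.
\begin{enumerate}
\item[(i)] If \eqref{e:M} holds, then an entire function which is bounded for
$\re z\le0$ and vanishes at all but finitely many points of $\Sigma$ is identically zero.
\item[(ii)] If \eqref{e:M} fails, then for every $\eta>0$ there is a real, even,
continuous function $g\ne0$, supported in $[-\eta,\eta]$, such that
$\int g(s)e^{\pm\lambda s}ds=0$ for all $\lambda\in\Sigma$.
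\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $\Sigma$ has a finite accumulation point, this is the identity theorem. Otherwise
$\Sigma$ is a sequence tending to $-\infty$ which violates the Blaschke condition in the
left half-plane.

(ii) We use the M\"untz--Schwartz theorem \cite{Sc,LK}: if the numbers $\mu_j>0$ are
distinct and $\sum1/\mu_j<\infty$, then the functions $e^{-\mu_jt}$ are not complete in
$L^2(0,\eta)$, for any $\eta>0$. After a translation of $\Sigma$, it yields a real function
$g_0\ne0$ in $L^2(0,\eta)$ which is orthogonal to $e^{\lambda t}$ for all
$\lambda\in\Sigma$. Take $g=g_0*g_0(-\,\cdot)$.
\end{proof}

\begin{lemma}\label{l:orth}
Let $0<\eta<T/16$. Let $\theta\ne0$ be real, even, continuous and supported in
$[-\eta,\eta]$. Then
\begin{equation*}
\cV=\big\{\chi*\theta*\theta*\theta\colon
\chi\in C_c^\infty\big((\tfrac{3T}4-\eta,\tfrac{3T}4+\eta);\R\big)\big\}
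\end{equation*}
is an infinite dimensional space of smooth kernels supported in $(T/2,T)$. Let $f$ be a
square integrable function supported in $[0,T]$, with values in a Hilbert space, such that
$\theta*f=0$ on $(\eta,T-\eta)$. Then $\langle K*(tf),f\rangle=0$ for all $K\in\cV$.
\end{lemma}

\begin{proof}
Convolution with $\theta$ is injective on compactly supported functions, as one sees by
taking Fourier transforms. This gives the first claim. Next, $\theta*f$ is supported within
distance $\eta$ of $\{0,T\}$. Therefore
\begin{equation*}
\theta*\theta*(tf)=\theta*\big(t(\theta*f)\big)-(t\theta)*(\theta*f)
\end{equation*}
is supported within distance $2\eta$ of the same set. Since $\theta$ is real and even,
\begin{equation*}
\langle K*(tf),f\rangle=\big\langle\chi*\theta*\theta*(tf),\,\theta*f\big\rangle_{L^2(\R)} .
\end{equation*}
The first entry is supported within distance $3\eta$ of $\{3T/4,7T/4\}$. As $4\eta<T/4$,
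the two supports are disjoint.
\end{proof}

\subsection{The function \texorpdfstring{$p_K$}{pK} determines the kernel}

\begin{lemma}\label{l:p}
If the functions $p_{K_1}$ and $p_{K_2}$ defined by \eqref{e:p} coincide, then $K_1=K_2$.
\end{lemma}

\begin{proof}
For $0\le\xi\le t\le T$ let $\psi_i(t,\xi)=\sum_{j\ge1}(t-\xi)^jK_i^{*j}(\xi)/j!$, and set
$\psi_i(t,\xi)=0$ for $\xi>t$. By \eqref{e:N},
\begin{equation*}
\big(N_{K_i}e^{z\,\cdot}\big)(t)^2=e^{2zt}+\int_0^{2t}\phi_i(t,\xi)e^{z(2t-\xi)}d\xi,
\end{equation*}
where $\phi_i(t,\cdot)=2\psi_i(t,\cdot)+\psi_i(t,\cdot)*\psi_i(t,\cdot)$. Let
$\phi=\phi_1-\phi_2$. Integrate over $t$ and substitute $\rho=2T-2t+\xi$ for $t$. The
hypothesis and the injectivity of the Laplace transform give
\begin{equation}\label{e:anti}
\int_0^\rho\phi\Big(T-\frac{\rho-\xi}2,\xi\Big)d\xi=0
\qquad\text{for a.e. }\rho\in(0,2T).
\end{equation}
We use this only for $\rho<T$. It then involves only values $\phi(t,\xi)$ with $\xi\le t$.
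In that region, for a.e.\ $\xi$, the function $\phi$ is continuously differentiable in $t$.

Let $k=K_1-K_2$. Since
$|K_1^{*j}-K_2^{*j}|\le j\,|k|*(|K_1|+|K_2|)^{*(j-1)}$, termwise estimates give a function
$\kappa\in L^2(0,T)$ such that
\begin{equation}\label{e:phi}
|\phi(t,\xi)-2(t-\xi)k(\xi)|+|\partial_t\phi(t,\xi)-2k(\xi)|\le(\kappa*|k|)(\xi),
\qquad\xi\le t\le T .
\end{equation}
In \eqref{e:anti} write
\begin{equation*}
\phi\Big(T-\frac{\rho-\xi}2,\xi\Big)=\phi(T,\xi)
-\frac12\int_\xi^\rho(\partial_t\phi)\Big(T-\frac{r-\xi}2,\xi\Big)dr .
\end{equation*}
Applying Fubini's theorem and differentiating in $\rho$, we obtain
\begin{equation*}
\phi(T,\rho)=\frac12\int_0^\rho(\partial_t\phi)\Big(T-\frac{\rho-\xi}2,\xi\Big)d\xi
\qquad\text{for a.e. }\rho\in(0,T).
\end{equation*}
By \eqref{e:phi}, it follows that $2(T-\rho)|k(\rho)|\le(\kappa_1*|k|)(\rho)$, with
$\kappa_1=\kappa+1+1*\kappa$. By \eqref{e:volterra}, $k=0$ on $(0,T')$ for every $T'<T$.
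\end{proof}

\subsection{A memory which cancels an actuator}\label{ss:bessel}
Let $Q$ have rank one, with sensor $a$. Suppose that $Ab=0$ and $\langle b,a\rangle=1$,
and let $U=\C$, $Bu=ub$. This occurs for the Neumann Laplacian on a square with $b$
constant, where $a$ can be chosen so that \eqref{e:M} holds. Here $G\equiv1$, so $L$ is the
integration operator $V$. We claim that
\begin{equation*}
P_{K,B}=P_{0,0}\qquad\text{for }K(t)=I_1(2t)/t ,
\end{equation*}
where $I_1$ is the modified Bessel function.

Indeed, $\hat K(z)=(z-\sqrt{z^2-4})/2$, so $z\mapsto z-\hat K(z)$ is the inverse of
$z\mapsto z+1/z$. By \eqref{e:laplace}, the dual kernel is $m\equiv-1$. The operator
$S-I=X+VXV^*-I$ has an exponentially bounded integral kernel which does not depend on $T$.
By \eqref{e:laplace} again, its double Laplace transform is
\begin{equation*}
\Big(1+\frac1{z\zeta}\Big)\frac1{z+z^{-1}+\zeta+\zeta^{-1}}-\frac1{z+\zeta}=0 .
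\end{equation*}
Hence $S=I$, and \eqref{e:formula} gives $P_{K,B}=\cO^*\cO=P_{0,0}$.

\end{document}
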